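\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bn}{\text{\sc Bn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Two Telescoping Sums Show That\\ Batch Normalization Avoids Rank Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep linear network with random weights maps all of its inputs close to a single line. Daneshmand, Kohler, Bach, Hofmann and Lucchi showed that batch normalization prevents this: at width $d$, the soft rank averaged over depth is at least of order $\sqrt{(1-\alpha)d}$, where $\alpha<1$ is a regularity constant of an invariant distribution assumed to be unique. We give a short, self-contained proof that follows one neuron at a time and telescopes two potentials. It gains a factor of two, and its bounds need neither symmetric weights nor the uniqueness assumption, which, read literally, is never satisfied. As a separate application of the method, we remove $\alpha$ and obtain an $\Omega(\sqrt d)$ bound with an absolute constant.
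\end{abstract}

\section{Introduction and related work}

Depth makes a randomly initialized network forget its input. In a linear network, one singular value of the hidden representation soon dominates all others, so that different samples become nearly collinear. Batch normalization (\bn) \cite{ioffe} counteracts this rank collapse, although it only rescales each neuron separately. Daneshmand et al.\ \cite{source} made the effect quantitative for linear residual networks: under technical assumptions, $\Omega(\sqrt d)$ singular values remain large on average over infinitely many layers of width $d$.

Several later works study related models. For Gaussian weights without skip connections, \cite{orth} shows that \bn{} orthogonalizes the samples, assuming a lower bound on the smallest singular value in every layer. Non-linear activations are treated in \cite{bridge}, assuming geometric ergodicity. A determinant-based measure of isometry is introduced in \cite{isometry}, and \cite{meterez} uses it to prove orthogonalization for Haar orthogonal weights. None of these results covers the theorem of \cite{source}, and we know of no proof of it other than the original one.

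\subsection{On neurons as particles on a sphere}

After \bn, the $d$ neurons of a layer are unit vectors $h_1,\dots,h_d$ in sample space, up to a common scale. Given the current layer, they move \emph{independently}, each driven by noise whose covariance is proportional to $C=\sum_i h_ih_i^\top$. The original proof works with the $d^2$ dependent correlations $h_i^\top h_j$. Working with the neurons themselves reduces its main calculation to the expansion of one scalar fraction. The other ingredient is the volume spanned by the neurons. It grows on average whenever they are nearly collinear, and it cannot exceed one.

\subsection{Contributions}

\textbf{(i)} We give a simpler proof of the main theorem of \cite{source} (Theorem~2 there, stated formally as Theorem~14), in a stronger form. The proof occupies Appendices~\ref{app:prelim}--\ref{app:main}. Its bounds use one result from probability theory, the strong law for bounded martingale differences.

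\textbf{(ii)} To read their bound as $\Omega(\sqrt d)$, the authors of \cite{source} assume that $\alpha$ does not increase with $d$. We prove the $\Omega(\sqrt d)$ bound without this assumption (Appendix~\ref{app:free}). This addition is not needed for (i).

\section{Background and Preliminaries}

\paragraph{Network description.}
Let $d\ge2$ and let $X\in\R^{d\times N}$ hold $N$ samples. The model of \cite{source} is
\begin{equation}\label{eq:net}
H_{\ell+1}=\bn\big((I+\gamma W_\ell)H_\ell\big),\qquad H_0=X,
\end{equation}
where $\bn(H)=\diag(M(H))^{-1/2}H$ and $M(H)=HH^\top/N$. For $\ell\ge1$, the matrix $H_\ell$ lies in the compact set $\Hs$ of $d\times N$ matrices for which $M(H)$ has unit diagonal.

\begin{definition}[Weight initialization]\label{def:weights}
The entries of $W_0,W_1,\ldots\in\R^{d\times d}$ are i.i.d.\ with mean zero, variance one and values in $[-B,B]$.
\end{definition}

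\paragraph{Rank notions.}
The soft rank $\rank_\tau(H)$ counts the eigenvalues of $M(H)$ that are at least $\tau$. Its smooth counterpart is $r(H)=\tr(M(H))^2/\|M(H)\|_F^2$. The following link is from \cite{source}, and we reprove it in Appendix~\ref{app:soft}.

\begin{lemma}\label{lem:soft}
For $H\in\Hs$ and $\tau\in[0,1]$, we have $\rank_\tau(H)\ge(1-\tau)^2r(H)$.
\end{lemma}

\paragraph{Averages over depth.}
Let $\nu_L=\frac1L\sum_{\ell=1}^L\delta_{H_\ell}$. Since $\Hs$ is compact, every sequence of depths has a subsequence along which $\nu_L$ converges weakly. As in \cite{source}, the \emph{regularity constant} of a distribution $\nu$ on $\Hs$ is
\[
\alpha(\nu)=\frac{\E_\nu\tr\big(\diag(M^2)^2\big)}{\E_\nu\tr(M^3)},\qquad M=M(H).
\]

\section{Batch normalization prevents rank collapse on almost every path}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose that $\rank(X)=d$, that the weights follow Definition~\ref{def:weights}, and that $\gamma>0$ is sufficiently small in terms of $d$ and $B$. Then the following holds almost surely. Whenever $\nu_L$ converges weakly to some $\nu$ along a sequence of depths $L\to\infty$, the constant $\alpha=\alpha(\nu)$ lies in $(0,1)$, and along that sequence, for all $\tau\in[0,1]$,
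\begin{equation}\label{eq:main}
\liminf_L\frac1L\sum_{\ell=1}^L\rank_\tau(H_\ell)\ \ge\ \lim_L\frac{(1-\tau)^2}{L}\sum_{\ell=1}^Lr(H_\ell)\ \ge\ 2(1-\tau)^2(1-\alpha)^{1/2}\sqrt d.
\end{equation}
\end{theorem}

The theorem of \cite{source} follows, with an additional factor of two.

\begin{corollary}[Theorem 14 of \cite{source}]\label{cor:source}
If in addition the chain \eqref{eq:net} has a unique invariant distribution $\nu_\gamma$ on $\Hs$, then $\alpha=\alpha(\nu_\gamma)\in(0,1)$, and almost surely both averages in \eqref{eq:main} converge as $L\to\infty$ and obey \eqref{eq:main}.
\end{corollary}

\paragraph{Necessary assumptions.}
Some condition on $X$ is unavoidable, because a linear layer cannot raise the rank. Symmetry of the weights, which \cite{source} assumes, turns out to be unnecessary.

Dropping uniqueness matters more. For $\gamma\le1/(2Bd)$, every rank-one matrix in $\Hs$ is a fixed point of \eqref{eq:net}: its rows agree up to sign, so $I+\gamma W$ multiplies each of them by a positive number, which \bn{} undoes. The chain therefore has many invariant distributions on $\Hs$, and the hypothesis of Corollary~\ref{cor:source}, read literally, is never met. The substance of the original theorem is that limiting depth averages obey the rank bound, and Theorem~\ref{thm:main} proves this with no hypothesis on the chain. It also covers weaker readings of uniqueness. For instance, if $\nu$ is the only invariant distribution on the full-rank matrices, then the ergodic theorem invoked in \cite{source} makes the averages converge for $\nu$-almost every $X$, and Theorem~\ref{thm:main} bounds their limits.

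\subsection{Comparison with the original proof}

We keep from \cite{source} the potential $\|M\|_F^2$ and the concluding use of the Cauchy--Schwarz and Jensen inequalities. The two long parts of that proof are replaced as follows.

\begin{center}
\begin{tabular}{p{0.14\textwidth}p{0.43\textwidth}p{0.32\textwidth}}
\toprule
Step & In \cite{source} & Here\\
\midrule
Drift of $\|M\|_F^2$ & Three-variable Taylor expansion of each squared correlation, with tables of second derivatives and covariances (Lemma~7) & One scalar fraction per neuron (Lemma~\ref{lem:frame})\\[3pt]
$\alpha<1$ & Sign symmetry of $\nu_\gamma$, analysis of rank-one states, the ergodic theorem, and two arguments by contradiction (Lemmas~4, 5, 6, 10) & The bound $\det M\le1$ (Lemma~\ref{lem:det})\\
\bottomrule
\end{tabular}
\end{center}

The second replacement also closes a gap. Lemma~10 of \cite{source} absorbs an $O(\gamma)$ error using only $\|M\|_F^2<d^2$, although $\nu_\gamma$ varies with $\gamma$. Lemma~\ref{lem:det} provides a margin that is uniform for small $\gamma$.

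Our tools have precedents. The quantity $\|M\|_F^2$ is the frame potential of \cite{frames}, and the Gram matrix of the samples is central to \cite{orth}. Log-determinants serve as potentials for normalization layers in \cite{isometry,meterez}. Keeping empirical measures away from an absorbing set by a logarithmic potential is standard in the theory of stochastic persistence \cite{benaim}.

\section{The role of the regularity constant}

Theorem~\ref{thm:main} gives the order $\sqrt d$ only if $\alpha$ stays away from one as $d$ grows, a property that \cite{source} supports by simulations. Tracking the volume spanned by $\lceil\sqrt d\,\rceil$ samples lets us bypass $\alpha$.

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem~\ref{thm:main}, almost surely and for all $\tau\in[0,1]$,
\[
\liminf_{L\to\infty}\frac1L\sum_{\ell=1}^L\rank_\tau(H_\ell)\ \ge\ \liminf_{L\to\infty}\frac{(1-\tau)^2}{L}\sum_{\ell=1}^Lr(H_\ell)\ \ge\ \frac{(1-\tau)^2}{500}\sqrt d.
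\]
\end{theorem}

The constant is crude, so the result describes the order of growth and is not informative at practical widths.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Preliminaries}\label{app:prelim}

Consider one layer, with input $H\in\Hs$ and weights $W$. A plus sign marks quantities in the next layer, $\E$ averages over $W$ only, and $|\cdot|$ is the Euclidean norm. Let $h_1,\dots,h_d$ be the rows of $H/\sqrt N$. They are unit vectors with Gram matrix $M=M(H)$. Set
\[
C=\sum_ih_ih_i^\top,\qquad q_i=h_i^\top Ch_i=(M^2)_{ii}\in[1,d],\qquad F=\sum_iq_i=\|M\|_F^2.
\]
The matrices $C$ and $M$ have the same nonzero eigenvalues, so $\tr C=d$ and $\tr C^2=F$. Also $r(H)=d^2/F$. The layer acts by
\[
h_i^+=\frac{h_i+\gamma\xi_i}{\sqrt{n_i}},\qquad \xi_i=\sum_jW_{ij}h_j,\qquad n_i=1+2\gamma h_i^\top\xi_i+\gamma^2|\xi_i|^2,
\]
where the $\xi_i$ are independent and centered, with covariance $C$.

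We always take $\gamma\le1/(2Bd)$. Then $\|\gamma W\|\le\frac12$ and $\frac14\le n_i\le\frac94$. Hence every $H_\ell$ has rank $d$, and all Taylor remainders $O(\cdot)$ below are uniform in $H$ and $W$, with constants depending only on $d$ and $B$.

\begin{lemma}[Telescoping]\label{lem:tel}
Let $\Phi_\ell=\Phi(H_\ell)\in\R$ satisfy $\Phi_\ell\le K$ and $|\Phi_{\ell+1}-\Phi_\ell|\le K$ for a constant $K$ and all $\ell\ge1$. Then almost surely
\[
\limsup_{L\to\infty}\frac1L\sum_{\ell=1}^L\E[\Phi_{\ell+1}-\Phi_\ell\mid H_\ell]\le0.
\]
\end{lemma}

\begin{proof}
The increments sum to at most $K-\Phi_1$. They differ from their conditional expectations by bounded martingale differences, whose averages tend to zero almost surely by the martingale strong law.
\end{proof}

\section{Lower bound on the soft rank}\label{app:soft}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
The eigenvalues $\lambda_i$ of $M$ sum to $d$, and those below $\tau$ contribute at most $\tau d$. By Cauchy--Schwarz, $(1-\tau)d\le\sum_{\lambda_i\ge\tau}\lambda_i\le\sqrt{\rank_\tau(H)\,F}$.
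\end{proof}

\section{Main theorem: warm-up analysis}\label{app:warm}

The first potential keeps $F$ away from its rank-one value $d^2$.

\begin{lemma}\label{lem:det}
If $\rank(X)=d$, then almost surely every weak limit point $\nu$ of $(\nu_L)$ satisfies
\[
\E_\nu F\le\tfrac12(d^2+d)+O(\gamma).
\]
\end{lemma}

\begin{proof}
The potential $\log\det M$ is finite in every layer, and it is at most $0$ by the AM--GM inequality. Its increment
\[
2\log\det(I+\gamma W)-\sum_i\log n_i
\]
is bounded. Up to $O(\gamma^3)$, the first term has mean $-\gamma^2\,\E\tr W^2=-\gamma^2d$, and $\log n_i$ has mean $\gamma^2\,\E[|\xi_i|^2-2(h_i^\top\xi_i)^2]=\gamma^2(d-2q_i)$. The expected increment is thus $\gamma^2(2F-d^2-d)+O(\gamma^3)$. Since $F$ is continuous on $\Hs$, Lemma~\ref{lem:tel} gives the claim.
\end{proof}

\section{Main theorem: Proof}\label{app:main}

\noindent\textbf{\underline{The drift of the frame potential}}
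The second potential is $F$ itself. Let $g_i=Ch_i-q_ih_i$ be the component of $Ch_i$ orthogonal to $h_i$, and put
\[
V=\sum_i|g_i|^2=\tr M^3-\sum_iq_i^2,\qquad\text{so that}\qquad 1-\alpha(\nu)=\frac{\E_\nu V}{\E_\nu\tr M^3}.
\]

\begin{lemma}\label{lem:frame}
$\E[F_+-F]=2\gamma^2(d^2-F-4V)+O(\gamma^3)$.
\end{lemma}

\begin{proof}
With $\Delta_i=h_i^+h_i^{+\top}-h_ih_i^\top$, we have $F_+-F=2\sum_i\tr(C\Delta_i)+\|\sum_i\Delta_i\|_F^2$. As $h_i^+$ is a unit vector,
\[
\tr(C\Delta_i)=h_i^{+\top}(C-q_iI)h_i^+=\frac{2\gamma\,g_i^\top\xi_i+\gamma^2\,\xi_i^\top(C-q_iI)\xi_i}{n_i}.
\]
Since $1/n_i=1-2\gamma h_i^\top\xi_i+O(\gamma^2)$ and $g_i^\top Ch_i=|g_i|^2$, this fraction has mean $\gamma^2(F-dq_i-4|g_i|^2)+O(\gamma^3)$. These means sum to $-4\gamma^2V+O(\gamma^3)$.

The $\Delta_i$ are independent with $\E\Delta_i=O(\gamma^2)$, so the cross terms in $\E\|\sum_i\Delta_i\|_F^2$ are $O(\gamma^4)$. Each remaining term
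\[
\|\Delta_i\|_F^2=2-2(h_i^\top h_i^+)^2=2\gamma^2\big(|\xi_i|^2-(h_i^\top\xi_i)^2\big)/n_i
\]
has mean $2\gamma^2(d-q_i)+O(\gamma^3)$. These means sum to $2\gamma^2(d^2-F)+O(\gamma^3)$.
\end{proof}

\noindent\textbf{\underline{Proof of the main theorem}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:tel} to $F$ and to $-F$. By Lemma~\ref{lem:frame}, almost surely every limit point $\nu$ satisfies
\[
4\,\E_\nu V=d^2-\E_\nu F+O(\gamma).
\]
By $q_i\ge1$ and Lemma~\ref{lem:det}, we have $d\le\E_\nu F\le\frac12(d^2+d)+O(\gamma)$. As $d\ge2$, it follows for small $\gamma$ that
\[
0<4\,\E_\nu V\le d^2.
\]
The left inequality says that $\alpha<1$, and $\alpha>0$ holds because $q_i\ge1$. Cauchy--Schwarz on the eigenvalues gives $F^2\le d\tr M^3$. Using Jensen's inequality twice,
\[
\frac{d^2}{\E_\nu r}\le\E_\nu F\le\sqrt{d\,\E_\nu\tr M^3}=\sqrt{\frac{d\,\E_\nu V}{1-\alpha}}\le\frac{d^{3/2}}{2\sqrt{1-\alpha}}.
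\]
Since $r$ is continuous, its depth averages converge along the given sequence to $\E_\nu r\ge2\sqrt{(1-\alpha)d}$. Lemma~\ref{lem:soft} completes \eqref{eq:main}.
\end{proof}

\noindent\textbf{\underline{Existence of the limits}}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
We use Breiman's strong law \cite{breiman}: if a Markov kernel on a compact metric space preserves continuous functions and has exactly one invariant distribution, then from every starting point the empirical measures converge weakly to that distribution almost surely. The layer map is continuous on $\Hs$, so $\nu_L\to\nu_\gamma$. Theorem~\ref{thm:main} now gives every assertion, except that the $\liminf$ in \eqref{eq:main} is a limit.

For $\tau=0$ this is clear. For $\tau\in(0,1]$, the function $\rank_\tau$ is locally constant outside the set $Z$ where $\tau$ is an eigenvalue of $M$, so it suffices to show $\nu_\gamma(Z)=0$. With $A=I+\gamma W$, the event $H_+\in Z$ means $\det(AMA^\top-\tau\diag(AMA^\top))=0$. This polynomial in $A$ is nonzero at $A=\mathbf 1e_1^\top$. For weights without atoms, such as uniform weights, the event thus has probability zero, and invariance gives $\nu_\gamma(Z)=0$. For weights with atoms we use the hypothesis literally, in this step only: it forces $\nu_\gamma$ to be the point mass at a rank-one fixed point, where $M$ has only the eigenvalues $0$ and $d$.
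\end{proof}

\section{Removing the regularity constant}\label{app:free}

This appendix proves Theorem~\ref{thm:free} and is not used above. As in the study of Lyapunov exponents \cite{newman}, we follow a $k$-dimensional volume. Its growth bounds a weighted sum of the $q_i$, and a correction term handles the neurons whose weight is too small.

Let $k=\lceil\sqrt d\,\rceil$, so that $2\le k\le d\le k^2\le2d$. Fix $k$ linearly independent columns of $X$, and let $Y$ consist of the same columns of $H$. Put $U=Y(Y^\top Y)^{-1/2}$, with rows $u_i$, and let $P=UU^\top$ be the associated orthogonal projection. Define
\[
p_i=P_{ii}=|u_i|^2\in[0,1],\qquad S=\sum_ip_iq_i,\qquad b_i=U^\top m_i,\qquad a_i=u_i^\top b_i,
\]
where $m_i$ is row $i$ of $M$. Then $\sum_ip_i=k$, and $|m_i|^2=q_i$ gives $a_i^2\le p_iq_i$.

Let $w_i$ be row $i$ of $W$, so that $h_i^\top\xi_i=m_i^\top w_i$. The layer sends $u_i$ to
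\[
v_i=\frac{u_i+\gamma U^\top w_i}{\sqrt{n_i}}=u_i+\gamma\eta_i+O(\gamma^2),\qquad\eta_i=(U^\top-u_im_i^\top)w_i.
\]
The $\eta_i$ are independent and centered, with $\E|\eta_i|^2=k-2a_i+p_iq_i\le k+1+2p_iq_i\le4d$. The matrix $G=\sum_iv_iv_i^\top$ has eigenvalues in $[\frac19,9]$, and
\[
\det(Y_+^\top Y_+)=\det(Y^\top Y)\det G,\qquad p_i^+=v_i^\top G^{-1}v_i.
\]
Expanding $1/n_i$ to second order, and writing $Q=\diag(q_1,\dots,q_d)$, we obtain
\begin{align}
\E v_iv_i^\top&=u_iu_i^\top+\gamma^2\big[I+(4q_i-d)u_iu_i^\top-2b_iu_i^\top-2u_ib_i^\top\big]+O(\gamma^3),\label{eq:vv}\\
\E G-I&=4\gamma^2\,U^\top(Q-M)U+O(\gamma^3),\label{eq:EG}\\
G-I&=\gamma\sum_j(u_j\eta_j^\top+\eta_ju_j^\top)+O(\gamma^2).\label{eq:G}
\end{align}

\begin{lemma}\label{lem:three}
Up to errors $O(\gamma^3)$,
\begin{itemize}
\item[a.] $\E\log\det G\ge2\gamma^2(S-k^2-d)$,
\item[b.] $\E[p_i^+-p_i]\ge\gamma^2(k-1-21dp_i)$,
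\item[c.] $\E(p_i^+-p_i)^2\le8\gamma^2p_ic_i$, where $c_i=1+p_iq_i+\sum_jq_jP_{ij}^2$ and $\sum_ic_i=d+2S$.
\end{itemize}
\end{lemma}

We postpone these computations and first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\theta=(k-1)/(42d)$ and $\varphi(p)=\max(\theta-p,0)^2$, so that
\[
\varphi(p+\delta)-\varphi(p)\le-2\max(\theta-p,0)\,\delta+\delta^2.
\]
For small $\gamma$ we have $|p_i^+-p_i|\le\theta$, so $\varphi(p_i)$ can change only if $p_i\le2\theta$. If $p_i\le\theta$, then $k-1-21dp_i\ge21d\theta\ge21q_i\theta$. Parts b and c of Lemma~\ref{lem:three} therefore give, up to $O(\gamma^3)$,
\begin{align*}
\sum_i\E[\varphi(p_i^+)-\varphi(p_i)]
&\le-42\gamma^2\theta\sum_iq_i(\theta-p_i)+16\gamma^2\theta(d+2S)\\
&=\gamma^2\theta\,(74S+16d-42\theta F).
\end{align*}
The potential $\Phi=37\log\det(Y^\top Y)-\theta^{-1}\sum_i\varphi(p_i)$ is bounded above and has bounded increments. By part a, the terms in $S$ cancel:
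\[
\E[\Phi_+-\Phi]\ge\gamma^2\Big(\frac{k-1}{d}F-74k^2-90d\Big)+O(\gamma^3).
\]
For small $\gamma$, Lemma~\ref{lem:tel} yields almost surely
\[
\limsup_{L\to\infty}\E_{\nu_L}F\le\frac{165\,dk^2}{k-1}\le330\,dk\le500\,d^{3/2}.
\]
Jensen's inequality $\E_{\nu_L}r\ge d^2/\E_{\nu_L}F$ and Lemma~\ref{lem:soft} finish the proof.
\end{proof}

\noindent\textbf{Postponed proof.}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We omit errors $O(\gamma^3)$ throughout.

\emph{a.} We have $\log\det G=\tr(G-I)-\frac12\|G-I\|_F^2$. By \eqref{eq:G} and independence, $\E\|G-I\|_F^2\le4\gamma^2\sum_ip_i\E|\eta_i|^2$. Together with \eqref{eq:EG}, this gives
\begin{align*}
\gamma^{-2}\,\E\log\det G&\ge\sum_i\big[4p_iq_i-4a_i-2p_i(k-2a_i+p_iq_i)\big]\\
&=2S-2k^2+\sum_i(1-p_i)(2p_iq_i-4a_i).
\end{align*}
Finally, $2p_iq_i-4a_i\ge2a_i^2-4a_i\ge-2$.

\emph{b.} From $G^{-1}\succeq2I-G$ we get $p_i^+\ge|v_i|^2-v_i^\top(G-I)v_i$. The trace of \eqref{eq:vv} and the bound $4p_iq_i-4a_i\ge-1$ give $\E|v_i|^2\ge p_i+\gamma^2(k-1-dp_i)$. By \eqref{eq:EG}, \eqref{eq:G} and $Q-M\preceq dI$,
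\begin{align*}
\E\,v_i^\top(G-I)v_i&=u_i^\top(\E G-I)u_i+2\gamma^2\,\E\big[(u_i^\top\eta_i)^2+p_i|\eta_i|^2\big]\\
&\le4\gamma^2dp_i+16\gamma^2dp_i.
\end{align*}

\emph{c.} By \eqref{eq:G}, $p_i^+-p_i=2\gamma\sum_j(I-P)_{ij}\,u_i^\top\eta_j+O(\gamma^2)$. The summands are independent and centered, and
\[
\E(u_i^\top\eta_j)^2=|Uu_i-P_{ij}m_j|^2\le2p_i+2q_jP_{ij}^2.
\]
Now $\sum_j(I-P)_{ij}^2=1-p_i\le1$. The product $(I-P)_{ij}^2P_{ij}^2$ is at most $p_i^2$ for $j=i$, and at most $p_iP_{ij}^2$ for $j\ne i$. This proves the bound. The value of $\sum_ic_i$ follows from $\sum_iP_{ij}^2=p_j$.
\end{proof}

\end{document}
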